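# A nonlinear law for swarm density formation, valid for weak or smooth random targets up to stretched-exponential lattice sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm can approach a prescribed density if each agent compares noisy local readings and moves toward the larger deficit. We ask whether this mechanism survives in a large domain, for the model of Hindes, Stantchev, Szwaykowska Kasraie and Schwartz on a periodic lattice of side $L$ and dimension $d\ge2$. The rates and the Gaussian sensing noise, relative to the mean density, are held fixed. The model lacks detailed balance, and for generic rates a periodic-stripe target of small amplitude $\epsilon$ causes an error of order one once $L\gtrsim\epsilon^{-3}$. We prove that random targets behave very differently. Consider targets interpolated from independent values, each a bounded smooth function of a Gaussian variable, with amplitude $\epsilon\le1$ and correlation length $\ell$. Suppose that $\lambda=\epsilon^3/\ell^2$ is small, so that the target is weak, or else smooth with contrast of order one. For all $L\le\exp(\lambda^{-c})$, with high probability, the mean-field steady state obeys an explicit nonlinear local law at every patch, up to $\lambda$ times logarithmic factors. The law is reached in polynomial time from every initial state, also by stochastic swarms with polynomially many agents. On lattices of any size, a mean-field swarm that starts on the law stays close to it, on average over patches, for a time $\exp(\lambda^{-c})$.

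## I. INTRODUCTION

Large groups of simple agents produce organized patterns without a leader, in systems ranging from bacteria to bird flocks [2]. An engineering counterpart is to make a swarm occupy space with a prescribed density. This can be done with designed Markov chains and with feedback from estimates of the swarm's distribution [3,4]. Related rules allocate ants to tasks under noisy feedback [5]. The attraction of such rules is that they are local, so one hopes that their performance does not deteriorate as the domain grows.

Hindes et al. [1] introduced a minimal physical model of this problem. Agents compare noisy density readings at two adjacent patches, move toward the larger deficit, and are scattered by collisions. At first order in the target's amplitude, the model predicts a relative error independent of the target and of the lattice size, and a relaxation time set by the graph Laplacian. That calculation says nothing about how its range of validity depends on the size of the domain. It also does not address targets of large contrast, and uniqueness of the steady state was left open.

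The dependence on size is a real difficulty. The dynamics has no detailed balance, so an uneven target acts as a ratchet and pumps agents from patch to patch. A random target thus creates a random drift, which depends on the density that it transports. Similar effects of quenched disorder have been studied by physical arguments in active matter [6,7]. For independent walkers, random drift causes localization in one dimension [8] and is expected to be marginal in two [9]. Weak isotropic drift is harmless at all scales in three or more dimensions, by the multiscale theorems of Bricmont and Kupiainen [10] and Sznitman and Zeitouni [11]. Those theorems concern linear dynamics and exclude the plane. We know of no corresponding result for a density-dependent drift.

Here we control the nonlinear swarm in every dimension $d\ge2$, for weak or smooth random targets, up to sizes that are stretched-exponential in the inverse ratchet strength. The outcome is an explicit local relation between the swarm and its target, which reduces to the formula of Ref. [1] for weak targets.

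The proof expands the steady state to an order proportional to $\log L$ and truncates, in the spirit of Nekhoroshev [12]. We bound the coefficients through their sensitivity to the disorder, as is done in stochastic homogenization [13] and in the diagram-free approach to singular stochastic equations [14]. The central step uses the derivative of the expansion with respect to the density level. This derivative turns the linearized drift into a divergence-free field, which a stream function then controls, as in Ref. [15]. It is needed only at orders that have already been estimated.

Section II gives the model and the results. Section III contains the proofs, and Sec. IV discusses their scope. Two deterministic lattice estimates are proved in the Appendix.

## II. SWARM DYNAMICS AND RANDOM TARGETS

The patches form the lattice $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$, $L\ge3$ and $M=L^d$. Brackets $\langle\cdot\rangle$ denote the average over patches. If patch $i$ holds $n_i$ of the $N$ agents, its scaled density is $Y_i=Mn_i/N$, so that $\langle Y\rangle=1$. We write the scaled target as $1+T_i-\langle T\rangle$. Only differences of $T$ enter the dynamics.

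After rescaling time by $2d$, the model of Ref. [1] is as follows. Each agent at $i$ jumps to each neighbor $j$ at rate $\alpha\Phi_{ij}+\beta Y_i$, where

$$\Phi_{ij}=\Phi\!\left(\frac{Y_i-Y_j-T_i+T_j}{s}\right)$$

and $\Phi$ is the standard normal distribution function. Here $\alpha>0$ is the sensing rate, $\beta\ge0$ is the collision rate, and $s>0$ is the scaled sensing noise, called $M\sigma$ in Ref. [1]. The mean-field equations are

$$\frac{dY_i}{dt}=-\sum_{j\sim i}J_{ij},\qquad J_{ij}=\alpha\,(Y_i\Phi_{ij}-Y_j\Phi_{ji})+\beta\,(Y_i^2-Y_j^2). \tag{1}$$

For an edge $e=(i,j)$ put $\nabla f_e=f_i-f_j$ and $\tilde f_e=(f_i+f_j)/2$. For an antisymmetric edge field put $\operatorname{div}J(i)=\sum_{j\sim i}J_{ij}$. Then $\sum_if_i\operatorname{div}J(i)=\sum_eJ_e\nabla f_e$, with each edge counted once.

Uniqueness follows from the standard link between conservation and monotonicity [17].

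**Lemma 1.** *For every target and every positive total mass, Eq. (1) has exactly one nonnegative steady state. It attracts all nonnegative solutions of that mass. Ordered solutions stay ordered, and for every fixed $W\ge0$,*

$$\|Y(t)-W\|_1\le\|Y(0)-W\|_1+t\,\|\operatorname{div}J(W)\|_1 . \tag{2}$$

*Proof.* The flow preserves each simplex of fixed mass, so a steady state exists by Brouwer's theorem. Differentiation gives $\partial J_{ij}/\partial Y_i>0>\partial J_{ij}/\partial Y_j$ for $Y\ge0$. The difference of two solutions therefore obeys the forward equation of a Markov chain, whose time-dependent rates on the edges are bounded above and away from zero. Such an evolution preserves signs and contracts $\ell^1$. By Doeblin's argument it sends data of zero sum to zero. Equation (2) is the same contraction with a source term. ∎

The proof applies equally to the equations of Ref. [1] on any connected graph.

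Next we define the local law. Let

$$\kappa=\frac{\sqrt{2\pi}\,s}{4},\qquad \Psi(Y)=\Big(1+\frac{4\beta\kappa}{\alpha}\Big)Y+\kappa\log Y .$$

The function $\Psi$ maps $(0,\infty)$ increasingly onto $\mathbb R$. Define

$$Y^{\rm loc}_i=\Psi^{-1}(T_i+\rho_0), \tag{3}$$

where $\rho_0$ is fixed by $\langle Y^{\rm loc}\rangle=1$.

Our random targets have amplitude $\epsilon\in(0,1]$ and an integer correlation length $\ell$ that divides $L$:

$$T_i=\epsilon\sum_{z\in\mathbb Z^d}h(Z_z)\,\omega(i/\ell-z). \tag{4}$$

The $Z_z$ are standard Gaussian variables, periodic in $z$ with period $L/\ell$ and otherwise independent. The function $h$ is $C^1$, with $h$ and $h'$ bounded. The function $\omega$ is even, Lipschitz and compactly supported. For example, Eq. (4) includes the multilinear interpolation of independent uniform pixel values.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,\alpha,\beta,s,h,\omega$. The small parameter is

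$$\lambda=\epsilon^3/\ell^2 .$$

**Theorem 1.** *There is a constant $C$ with the following property. Let $\Lambda\ge\max(2,\log L)$, and suppose that $\lambda\Lambda^C\le1$. With probability at least $1-e^{-\Lambda}$, the target (4) is such that:*

*(a) The steady state $Y^*$ of Eq. (1) with $\langle Y^*\rangle=1$ satisfies*

$$\|Y^*-Y^{\rm loc}\|_\infty\le\lambda\Lambda^C .$$

*(b) Every nonnegative solution with $\langle Y\rangle=1$ satisfies the same bound for all $t\ge CL^{d+1}\log(L/\lambda)$. If $Y_i(0)\le2$ for all $i$, then $t\ge CL^2\log(L/\lambda)$ suffices.*

*(c) The stochastic swarm with $N\ge M^5\lambda^{-2}$ agents, from any initial state, satisfies $\mathbb E\|Y(t)-Y^{\rm loc}\|_\infty\le\lambda\Lambda^C$ for all $t\ge CL^{d+1}\log(L/\lambda)$. This expectation is over the dynamics.*

Taking $\Lambda=\lambda^{-c}$ covers all $L\le\exp(\lambda^{-c})$. On still larger lattices the law persists for a stretched-exponential time.

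**Theorem 2.** *There is $c>0$ such that, for $\lambda\le c$ and every $L$ divisible by $\ell$, the solution of Eq. (1) with target (4) and $Y(0)=Y^{\rm loc}$ satisfies*

$$\mathbb E\,\big\langle|Y(t)-Y^{\rm loc}|\big\rangle\le\lambda^{9/10}\qquad\text{for }0\le t\le\exp(\lambda^{-c}).$$

For weak targets, $Y^{\rm loc}-1=(T-\langle T\rangle)/\Psi'(1)+O(\epsilon^2)$. The swarm then misses a fraction

$$1-\frac1{\Psi'(1)}=\frac{1+4\beta/\alpha}{1+4\beta/\alpha+1/\kappa}$$

of the target's variation. The square of this fraction is Eq. (7) of Ref. [1]. For $\epsilon=1$ and large $\ell$, Eq. (3) is its nonlinear replacement.

Some assumption on the target beyond smallness is necessary, as the next example shows.

**Proposition 3.** *Suppose that $\pi(1+4\beta/\alpha)^3\ne4$. Let $6$ divide $L$, and let $T_i=\epsilon\,(|i_1|\bmod3)$, where $|i_1|$ is the periodic distance of the first coordinate from zero. If $\epsilon\le c$ and $L\ge C\epsilon^{-3}$, then $|Y_i^*-1|\ge c$ on at least half of the patches.*

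## III. RATCHETS, EXPANSION, AND STABILITY

### A. The ratchet flux

Introduce the potential $v_i=\Psi(Y_i)-T_i$. The local law says that $v$ is constant. The flux is a real-analytic function $\mathcal J(v_i,v_j,T_i,T_j)$, and it changes sign when $i$ and $j$ are exchanged.

Put $\Delta=Y_i-Y_j$ and $g=T_i-T_j$. Expanding $\Phi$ gives

$$J_{ij}=\frac{\alpha\tilde Y}{2\kappa}\Big[\Psi'(\tilde Y)\Delta-g-\frac{(\Delta-g)^3}{6s^2}+O(|\Delta-g|^5)\Big].$$

If $v_i=v_j$, then

$$g=\Psi(Y_i)-\Psi(Y_j)=\Psi'(\tilde Y)\Delta+\frac{\kappa\Delta^3}{12\tilde Y^3}+O(\Delta^5).$$

The linear terms cancel. Since $\kappa^2/s^2=\pi/8$, what remains is

$$J_{ij}=\frac{\alpha\Delta^3}{96\,\tilde Y^2}\Big[\pi\Big(1+\frac{4\beta\tilde Y}{\alpha}\Big)^3-4\Big]+O(\Delta^5). \tag{5}$$

Hence $\mathcal J(v,v,T_i,T_j)=g^3\,b(v,T_i,T_j)$ with $b$ analytic. Subtracting this value at $v=\tilde v$ gives the exact form

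$$J_e=a_e(v_i,v_j)\,\nabla v_e+\lambda B_e(v_i,v_j),\qquad B_e=\lambda^{-1}(\nabla T_e)^3\,b(\tilde v_e,T_i,T_j). \tag{6}$$

The coefficient $a_e$ is analytic in $(v_i,v_j,T_i,T_j)$ and is unchanged when $i$ and $j$ are exchanged. For real $\rho$, monotonicity gives $a_e(\rho,\rho)=\frac12(\partial_{v_i}-\partial_{v_j})\mathcal J>0$.

*Proof of Proposition 3.* The steady state is positive, because an empty patch next to an occupied one gains mass. By uniqueness, it depends only on $x=|i_1|$. Its flux in the first direction is constant and odd under reflection, so it vanishes.

The condition $J=0$ determines $v_{x+1}$ as an increasing function of $v_x$. The sequence $v_0,v_3,v_6,\dots$ is thus an orbit of one increasing map, and is monotone.

By Eq. (5), $b(v,0,0)$ is bounded away from zero on a fixed interval around $\Psi(1)$. Over one period, $g$ takes the values $-\epsilon,-\epsilon,2\epsilon$, whose cubes sum to $6\epsilon^3$. The implicit function theorem gives, for $v_x$ in that interval,

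$$v_{x+3}-v_x=6\epsilon^3\,\frac{b}{a}\Big|_{v=v_x,\;T=0}+O(\epsilon^4).$$

The sequence therefore has at most $C\epsilon^{-3}$ terms in the interval. Near $\Psi(1)$, adjacent values of $v$ differ by $O(\epsilon^3)$. So at most $C\epsilon^{-3}$ values of $x$ have $|Y_x^*-1|<c$. ∎

For the random targets (4), we have $|T|\le T_{\max}$ for a constant $T_{\max}$, and $|\nabla T|\le C\epsilon/\ell$. Fix the interval of levels

$$I=[\Psi(1)-T_{\max}-4,\ \Psi(2)+T_{\max}+4].$$

For $v_i,v_j$ in a fixed complex neighborhood of $I$,

$$|a_e|\le C,\qquad|B_e|\le C/\ell. \tag{7}$$

Let $\partial$ denote the derivative with respect to the independent variables $Z$ along a Euclidean unit vector $\zeta$. Each variable affects $O(\ell^d)$ patches, so

$$\|\partial T\|_2\le C\epsilon\,\ell^{d/2},\qquad\|\nabla\partial T\|_2\le C\epsilon\,\ell^{d/2-1}. \tag{8}$$

### B. Expansion to high order

Replace the prefactor $\lambda$ in Eq. (6) by a formal variable $\tau$, keeping $B$ fixed. We seek series

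$$v=\rho+\sum_{k\ge1}v_k\tau^k,\qquad J=\sum_{k\ge1}J_k\tau^k,\qquad \langle v_k\rangle=0,\qquad\operatorname{div}J_k=0.$$

In this subsection, subscripts $k$ and $l$ denote orders in $\tau$.

At order $k$, the equation prescribes $\operatorname{div}(a(\rho,\rho)\nabla v_k)$ as a divergence built from lower orders. For complex $\rho$ near $I$ we have $\operatorname{Re}a(\rho,\rho)\ge c$, so there is a unique solution. It is holomorphic in $\rho$ and $C^1$ in $Z$. It and its $Z$-derivatives are bounded for fixed $L$ and $k$, so all the norms below are finite.

A direct estimate loses a power of $L$ at each order. The main step is to replace this loss by a power of $\log L$.

**Proposition 4.** *Let $\Lambda\ge\max(2,\log L)$ and $n_0=\lceil(2d+3)\Lambda\rceil$. There is a constant $C_1$ such that, with probability at least $1-e^{-\Lambda}$,*

$$\sup_{\rho\in I}\big(\|v_k\|_\infty+\|\partial_\rho v_k\|_\infty\big)\le\Lambda^{C_1k}\qquad\text{for }1\le k\le n_0 .$$

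We need two deterministic lemmas. The first says that a gradient is small compared with the solution itself, up to a source term.

**Lemma 2.** *Let $a_e\in[c,C]$ satisfy $|a_e-a_{e'}|\le C(1+\operatorname{dist}(e,e'))/\ell$. There is a constant $\nu>0$ such that $\operatorname{div}(a\nabla v+F)=0$ implies, for every $q\ge\Lambda$,*

$$\ell\,\|\nabla v\|_\infty\le Cq^{-\nu}\|v\|_\infty+Cq\ell\,\|F\|_\infty .$$

For the second lemma, let $G$ be the mean-zero Green function, $\operatorname{div}\nabla G=\mathbf 1_{\{0\}}-1/M$. For coordinate directions $x,x'$, let $K_x(i)$ be the value of an edge field on the edge leaving $i$ in direction $x$. Define

$$\|K\|_-=\max_{x,x'}\|\nabla_{x'}G*K_x\|_\infty+L\max_x|\langle K_x\rangle|,\qquad \|u\|_H=\|\nabla u\|_2+\frac{\|u\|_2}{L}.$$

Let $\chi$ be the uniform probability distribution on $\{0,\dots,\ell-1\}^d$. A *test kernel* $\psi$ is one of the $d$ functions $\chi*\nabla_xG$, or the constant $L/M$.

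**Lemma 3.** *Put $\Gamma=\Lambda^3\ell^{1-d/2}$.*

*(i) For all $f$ and $K$,*

$$\|f-\langle f\rangle\|_\infty\le d\,\|\nabla f\|_-,\qquad \|K\|_-\le C\Lambda\ell\,\|K\|_\infty+2\max_{\psi,x}\|\psi*K_x\|_\infty .$$

*(ii) Every test kernel satisfies $\|\psi\|_2\le C\Gamma$ and $\big\||\nabla\psi|*|u|\big\|_\infty\le C\Gamma\|u\|_H$.*

*(iii) If $\operatorname{div}K=0$, then*

$$\Big|\sum_eK_e\tilde u_e\nabla\phi_e\Big|\le C\|K\|_-\|u\|_H\|\nabla\phi\|_2,\qquad \|\psi*(K\tilde u)_x\|_\infty\le C\Gamma\|K\|_-\|u\|_H .$$

We also use the Gaussian moment inequality of Maurey and Pisier [18]. For a Lipschitz $C^1$ function $X$ of independent standard Gaussian variables and $p\ge2$,

$$\|X-\mathbb EX\|_{L^p}\le C\sqrt p\;\Big\|\sup_{|\zeta|=1}|\partial X|\Big\|_{L^p}. \tag{9}$$

*Proof of Proposition 4.*

**Norms for series.** We use parameters $q\ge\Lambda$ and $0<\theta\le\eta\le w\le c$, to be chosen below. Put $P=d\Lambda n_0$ and

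$$D_n=\{\rho\in\mathbb C:\operatorname{dist}(\rho,I)<w(2-n/n_0)\},\qquad 0\le n\le n_0.$$

For a series $f=\sum f_k\tau^k$ and a spatial norm $\|\cdot\|_*$, define

$$[f]_{*,n}=\sum_{k=0}^n\theta^k\sup_{\rho\in D_n}\big\|\,\|f_k\|_*\big\|_{L^{P/k}},$$

with $L^{P/0}=L^\infty$. If $f$ depends on $\zeta$, the supremum over $\zeta$ is taken inside the $L^{P/k}$ norm.

Hölder's inequality sends $L^{P/k}\times L^{P/l}$ into $L^{P/(k+l)}$. Every bilinear inequality between spatial norms therefore passes to these series norms. In particular, suppose that $[v-\rho]_{\infty,n}\le C\eta$ and that $A$ is holomorphic in the neighborhood used in Eq. (7). Expanding $A$ in its Taylor series gives

$$[A(v_i,v_j)-A(\rho,\rho)]_{\infty,n}\le C\eta\sup|A|. \tag{10}$$

Set

$$X_n=[\nabla v]_{-,n}+[J]_{-,n},\qquad E_n=\ell\,[\nabla v]_{\infty,n}+\ell\,[J]_{\infty,n}.$$

We prove $X_n\le\eta$ by induction, starting from $X_0=0$. Assume it for some $n<n_0$. Lemma 3(i) gives $[v-\rho]_{\infty,n}\le d\eta$, so Eq. (10) applies. The constants in the next three steps do not depend on $n,q,w,\eta$ or $\theta$.

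**Step 1: local gradients.** Given $\rho\in D_{n+1}$, let $\rho'$ be the nearest point of $I$, and put $a^0=a(\rho',\rho')$. Then $J=a^0\nabla v+F$, where

$$F=(a(v_i,v_j)-a^0)\nabla v+\tau B(v_i,v_j).$$

Neither $\nabla v$ nor $\tau$ has a constant term. Up to order $n+1$, the factors $a$ and $B$ are therefore needed only up to order $n$. Equations (7) and (10) give

$$\ell\,[F]_{\infty,n+1}\le CwE_{n+1}+C\theta.$$

Apply Lemma 2 to the real and imaginary parts of each $v_k$, and use Lemma 3(i). This gives

$$E_{n+1}\le Cq^{-\nu}X_{n+1}+Cq\,(wE_{n+1}+\theta).$$

Choose $w=c/q$ with $c$ small. Then

$$E_{n+1}\le Cq^{-\nu}X_{n+1}+Cq\theta. \tag{11}$$

**Step 2: sensitivity to the target.** Let $p=\partial J_e/\partial v_i$ and $p'=-\partial J_e/\partial v_j$. Differentiating along $\zeta$ gives

$$\partial J_e=p\,\partial v_i-p'\,\partial v_j+f_e,$$

where $f$ is the derivative through $T$ at fixed $v$.

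The part of $f$ coming from $a$ is a sum of bounded analytic functions times $\partial T\,\nabla v$. The part coming from $B$ is a sum of bounded analytic functions times $\tau\lambda^{-1}(\nabla T)^2\nabla\partial T$ or $\tau\lambda^{-1}(\nabla T)^3\partial T$. Equations (8) and (10) yield

$$[f]_{2,n+1}\le C\ell^{d/2-1}(E_{n+1}+\theta). \tag{12}$$

Now differentiate with respect to the level. Put

$$m=\partial_\rho v=1+O(\tau),\qquad K=\partial_\rho J=p\,m_i-p'm_j .$$

The series $K$ is divergence-free and has no constant term. Write $\partial v=mu$, so that $u$ has no constant term either. With $\hat a=(p\,m_i+p'm_j)/2$, we obtain the identity

$$\partial J=\hat a\,\nabla u+K\tilde u+f. \tag{13}$$

The constant term of $\hat a$ is $a(\rho,\rho)$.

Let $R_l=\|\hat a_l\|_\infty+\|K_l\|_-+\|m_l\|_\infty$. Passing from $D_n$ to $D_{n+1}$, Cauchy's estimate bounds a $\rho$-derivative at the cost of a factor $n_0/w$. Together with Eq. (10) and the induction hypothesis, this gives

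$$\sum_{l=1}^n\theta^l\sup_{D_{n+1}}\|R_l\|_{L^{P/l}}\le C\eta n_0/w. \tag{14}$$

Test the order-$k$ part of $\operatorname{div}\partial J=0$ against the complex conjugate of $u_k$. Coercivity of $a(\rho,\rho)$ and Lemma 3(iii) give

$$\|\nabla u_k\|_2\le C\|f_k\|_2+C\sum_{l=1}^{k-1}R_l\,\|u_{k-l}\|_H .$$

The mean of $u_k$ is fixed by $\langle mu\rangle=\langle\partial v\rangle=0$, which reads $\langle u_k\rangle=-\sum_{l=1}^{k-1}\langle m_lu_{k-l}\rangle$. By Poincaré's inequality, the last display therefore holds with $\|u_k\|_H$ on the left.

For $k\le n+1$, only $R_1,\dots,R_n$ occur. Choose $\eta=cw/n_0$ with $c$ small. Summing over $k$, Eq. (14) lets us absorb the terms containing $R_l$. With Eq. (12), we get

$$[u]_{H,n+1}\le C\ell^{d/2-1}(E_{n+1}+\theta). \tag{15}$$

Convolve Eq. (13) with a test kernel. Bound the first and third terms by Cauchy–Schwarz and Lemma 3(ii), and the middle term by Lemma 3(iii). Also $\partial(\psi*\nabla_xv)=(\nabla_x\psi)*(mu)$, to which Lemma 3(ii) applies. The powers of $\ell$ in $\Gamma$ and Eq. (15) cancel, leaving

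$$[\partial(\psi*J_x)]_{\infty,n+1}+[\partial(\psi*\nabla_xv)]_{\infty,n+1}\le C\Lambda^3(E_{n+1}+\theta). \tag{16}$$

**Step 3: concentration.** Every coefficient of $\psi*J_x$ and of $\psi*\nabla_xv$ has expectation zero. To see this, note that $\mathbb EJ_x$ and $\mathbb E\nabla_xv$ are $\ell$-periodic. Convolution with $\chi$ makes them constant, and convolution with $\nabla G$ annihilates constants.

For the constant kernel, $\langle\nabla_xv\rangle=0$ identically. The reflection $i\mapsto-i$ preserves the law of $T$ and reverses $\langle J_x\rangle$, so $\mathbb E\langle J_x\rangle=0$.

Apply Eq. (9) at each patch, using exponent $P/k$ at order $k$. Taking the maximum over patches costs a factor $M^{k/P}\le e$. Since $\sqrt P\le C\Lambda$, Lemma 3(i) and Eq. (16) give

$$X_{n+1}\le C\Lambda^4(E_{n+1}+\theta).$$

Insert Eq. (11), and choose $q$ to be a fixed power of $\Lambda$ so large that the resulting coefficient of $X_{n+1}$ is at most $1/2$. Then $X_{n+1}\le C\Lambda^4q\theta$. The choice $\theta=c\eta/(\Lambda^4q)$ closes the induction. Since $\Lambda\ge2$, each of $w,\eta,\theta$ is at least $\Lambda^{-C}$.

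**Conclusion.** We have shown that $\|v_k\|_\infty$ has $L^{P/k}$ norm at most $d\eta\theta^{-k}$ for each $\rho\in D_{n_0}$. Use Cauchy's formula on the contour at distance $w/2$ from $I$. It shows that the supremum in Proposition 4 has $L^{P/k}$ norm at most $Cw^{-2}\theta^{-k}$.

By Markov's inequality, that supremum exceeds $e^k$ times this bound with probability at most $e^{-P}$. A union bound over $k$ finishes the proof, because $n_0e^{-P}\le e^{-\Lambda}$. ∎

### C. Convergence and finite $N$

We now prove Theorem 1, working on the event of Proposition 4.

**Approximate steady states.** Truncate the series at order $n_0$. For complex $|\tau|\le\tau_0=c\Lambda^{-C_1}$, the truncated potential stays in the neighborhood where Eq. (7) holds. The divergence of its flux is then holomorphic in $\tau$, is bounded by $C$, and vanishes to order $n_0+1$ at $\tau=0$.

Put $\delta=\lambda/\tau_0$. By taking the exponent in Theorem 1 large, we may assume that $\delta$ is smaller than any required constant. Let $v^\rho$ be the truncated potential at $\tau=\lambda$, and define

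$$U^\rho=\Psi^{-1}(T+v^\rho).$$

Proposition 4 and Schwarz's lemma give, for all $\rho\in I$,

$$\|v^\rho-\rho\|_\infty\le\delta,\qquad c\le\partial_\rho U_i^\rho\le C,\qquad \|\operatorname{div}J(U^\rho)\|_\infty\le\mathcal R:=C\delta^2e^{-(2d+2)\Lambda}. \tag{17}$$

Choose $\rho_*$ with $\langle U^{\rho_*}\rangle=1$, and write $U=U^{\rho_*}$. Then $|\rho_*-\rho_0|\le\delta$ and $\|U-Y^{\rm loc}\|_\infty\le C\delta$.

**A Lyapunov function.** We use an entropy adapted to the family $U^\rho$, in the manner of Ref. [16]. Define $\mu_i(y)\in[-1,1]$ by $U_i^{\rho_*+\mu_i(y)}=y$, and set it equal to $\pm1$ when $y$ lies above or below this range. It is Lipschitz, and $|\mu_i(y)|$ is comparable to $\min(1,|y-U_i|)$. Let

$$V(Y)=\sum_i\int_{U_i}^{Y_i}\mu_i(y)\,dy .$$

Then

$$c\min\big(\|Y-U\|_\infty,\ \|Y-U\|_\infty^2\big)\le V\le CM. \tag{18}$$

Abbreviate $\mu_i=\mu_i(Y_i)$. Along Eq. (1), $dV/dt=-\sum_eJ_e(Y)\nabla\mu_e$.

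Suppose that $\mu_i>r>\mu_j$ on an edge. Then $Y_i\ge U_i^{\rho_*+\mu_i}$ and $Y_j\le U_j^{\rho_*+\mu_j}$. Monotonicity of the flux and Eq. (17) imply

$$J_{ij}(Y)-J_{ij}(U^{\rho_*+r})\ge c\,(\mu_i-\mu_j).$$

Integrate over $r\in[\mu_j,\mu_i]$ and sum over edges. The comparison fluxes contribute

$$\sum_e\int_{\mu_j}^{\mu_i}J_e(U^{\rho_*+r})\,dr=\sum_i\int_0^{\mu_i}\operatorname{div}J(U^{\rho_*+r})(i)\,dr,$$

which has modulus at most $M\mathcal R$. Thus

$$\frac{dV}{dt}\le-c\,\|\nabla\mu\|_2^2+M\mathcal R. \tag{19}$$

Because $Y$ and $U$ have equal mass, $\min\mu\le0\le\max\mu$. Cauchy–Schwarz along a shortest path gives $\|\mu\|_\infty^2\le dL\|\nabla\mu\|_2^2$.

We also have $V\le CM\|\mu\|_\infty^2$. This follows from Eq. (18) if $\|\mu\|_\infty=1$, and from $|Y_i-U_i|\le C|\mu_i|$ otherwise. Consequently

$$V(t)\le CMe^{-ct/(ML)}+CM^2L\,\mathcal R\le CMe^{-ct/(ML)}+C\delta^2. \tag{20}$$

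Together with Eq. (18), this proves (a) and the first statement of (b).

**Diffusive time.** The same argument applies with $\rho_*$ replaced by $\rho_1=\Psi(2)+T_{\max}+2$, and with the mass of $U^{\rho_1}$. It produces an exact steady state within $C\delta$ of $U^{\rho_1}$, hence between $2$ and $C$ at every patch. By Lemma 1, a solution with $Y(0)\le2$ satisfies $Y(t)\le C$ at all times.

For such a solution, $Y_i-U_i$ equals $\mu_i$ times a weight in $[c,C]$. Thus $V\le C\|\mu\|_2^2$, and a weighted mean of $\mu$ vanishes. Poincaré's inequality gives $V\le CL^2\|\nabla\mu\|_2^2$. We may therefore replace $ML$ by $L^2$ in the exponent of Eq. (20), which completes (b).

**Finite swarms.** The drift of the $N$-agent process is exactly the right side of Eq. (1). Its jumps have size $M/N$, and their total rate is at most $CNM$. Since each $\mu_i$ is Lipschitz, the generator applied to $V$ obeys Eq. (19) with an additional term $CM^3/N$.

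Hence $\mathbb EV(t)$ obeys Eq. (20) with an additional term $CM^4L/N$. For $N\ge M^5\lambda^{-2}$, this term is at most $C\delta^2$. Finally, every $y\ge0$ satisfies $y\le\delta+\min(y,y^2)/\delta$. Equation (18) then gives $\mathbb E\|Y(t)-U\|_\infty\le C\delta$ at the stated times. This proves (c). ∎

### D. Lattices of arbitrary size

To prove Theorem 2, take $\Lambda=\lambda^{-c_1}$, with $c_1$ so small that $\delta\le C\lambda^{19/20}$. We construct a bounded positive field $W$ such that

$$\|W-Y^{\rm loc}\|_\infty\le C\delta,\qquad\mathbb E\big\langle|\operatorname{div}J(W)|\big\rangle\le Ce^{-\Lambda/4}. \tag{21}$$

If $L\le e^\Lambda$, take $W=U^{\rho_0}$ on the event of Proposition 4, and $W=Y^{\rm loc}$ otherwise.

If $L>e^\Lambda$, pack the lattice with cubes of side $L_0=\ell\lfloor e^{\Lambda/2}/\ell\rfloor$, aligned with $\ell\mathbb Z^d$. Extend the variables $Z_z$ of each cube periodically. This gives a target of the form (4) on a lattice of side $L_0$, which agrees with $T$ except within distance $C\ell$ of the cube's boundary.

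These boundary layers and the uncovered patches form a fraction at most $C(\ell/L_0+L_0/L)$ of the lattice. Since $\ell\le\lambda^{-1/2}$, that fraction is at most $e^{-\Lambda/4}$ for small $\lambda$.

In each cube where the event of Proposition 4 holds, use that cube's $U^{\rho_0}$ away from the boundary layer. The random level $\rho_0$ is permitted because Eq. (17) is uniform in $\rho$. Use $Y^{\rm loc}$ everywhere else. The divergence is at most $\mathcal R$ in the interiors of the good cubes and at most $C$ elsewhere, which proves Eq. (21).

Equation (2) now gives

$$\mathbb E\big\langle|Y(t)-Y^{\rm loc}|\big\rangle\le C\delta+Ct\,e^{-\Lambda/4}.$$

For $t\le e^{\Lambda/8}$ and small $\lambda$, this is at most $\lambda^{9/10}$. ∎

## IV. DISCUSSION

The accuracy of a swarm in a large domain is not determined by the target's amplitude alone. For generic rates, a striped target of amplitude $\epsilon$ defeats the swarm at a size of order $\epsilon^{-3}$. An independent random target of the same amplitude follows the local law up to size $\exp(\epsilon^{-c})$, in the plane as well as in space. The law also covers smooth random targets of order-one contrast, and it states explicitly how sensing noise and collisions flatten them.

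The results have several limits. The scaled noise $s$ is fixed, and the constants may deteriorate as $s\to0$. Rough targets of order-one contrast are not covered, and neither are two-valued random targets, to which Eq. (9) does not apply. We have not optimized the powers of $\Lambda$ or the number of agents in Theorem 1(c).

Most importantly, we do not prove stability simultaneously for all sizes and all times. The linear theory [10,11] suggests that it holds, on average over patches, in three or more dimensions. A proof would have to treat the rare regions where the ratchets align, which are absent with high probability at the sizes in Theorem 1. In the plane, it remains open whether the local law eventually fails for a typical target.

## APPENDIX

We use three standard facts.

1. The kernel $p_t$ of $e^{-t\operatorname{div}\nabla}$ on $\mathbb Z^d$ satisfies, for $n=1,2$ and $0\le\gamma\le1$,
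$$\sum_j|\nabla^np_t(j)|\,(1+|j|)^\gamma\le C(1+t)^{(\gamma-n)/2}.$$
2. The periodic Green function satisfies $|\nabla G(i)|\le C(1+|i|)^{1-d}$ and $|\nabla^2G(i)|\le C(1+|i|)^{-d}$, uniformly in $L$.
3. For conductances in $[c,C]$ on $\mathbb Z^d$, a harmonic function on a cube has oscillation at most $1-c$ times as large on the concentric cube with one quarter of the side.

The first two follow from the usual difference estimates for simple random walk [20]. The third follows from the Harnack inequality [19].

**Proof of Lemma 2.** Extend all fields periodically to $\mathbb Z^d$. On a cube of side $r$, let $\phi$ solve $\operatorname{div}(a\nabla\phi+F)=0$, with $\phi=0$ outside the cube.

We bound $\phi$ by Stampacchia's level-set argument. For $t\ge0$, let $A(t)$ be the number of sites with $\phi>t$. Testing the equation with $(\phi-t)_+$ and using Cauchy–Schwarz gives

$$\|\nabla(\phi-t)_+\|_1\le C\|F\|_\infty A(t).$$

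By the lattice isoperimetric inequality, $H(t)=\|(\phi-t)_+\|_1$ satisfies $H\le C\|F\|_\infty A^{1+1/d}$. Since $A=-H'$ and $A(0)\le Cr^d$, the function $H$ vanishes by $t=Cr\|F\|_\infty$. The same holds for $-\phi$, so $\|\phi\|_\infty\le Cr\|F\|_\infty$.

The function $v-\phi$ is harmonic in the cube. For concentric cubes $Q_r$, fact 3 gives

$$\operatorname{osc}_{Q_{r/4}}v\le(1-c)\operatorname{osc}_{Q_r}v+Cr\|F\|_\infty.$$

Iterating from $r=q\ell$, we obtain $\nu\in(0,1)$ such that

$$|v_i-v_j|\le C|i-j|^\nu\,\Theta,\qquad \Theta=(q\ell)^{-\nu}\big(\|v\|_\infty+q\ell\|F\|_\infty\big). \tag{A1}$$

This already proves the lemma for bounded $\ell$.

For large $\ell$, choose an edge where $|\nabla v|$ is maximal, and let $a_*$ be its conductance. We have

$$a_*\operatorname{div}\nabla v=\operatorname{div}\big((a_*-a)\nabla v-F\big),\qquad v=p_{r^2}*v+\int_0^{r^2}p_t*\operatorname{div}\nabla v\,dt .$$

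Take the gradient of the second identity at the chosen edge. For $1\le r\le\ell$, fact 1, Eq. (A1) and the Lipschitz bound on $a$ give

$$\|\nabla v\|_\infty\le Cr^{\nu-1}\Theta+C\frac r\ell\,\|\nabla v\|_\infty+C\log(2r)\,\|F\|_\infty .$$

Choose $r=c\ell$ to absorb the middle term. Multiplying by $\ell$ and using $\log(2r)\le C\Lambda\le Cq$ proves the lemma. ∎

**Proof of Lemma 3.** (i) Write $\nabla_x^*$ for the adjoint of $\nabla_x$. It is a translate of $-\nabla_x$. The identity

$$f-\langle f\rangle=\sum_x\nabla_x^*G*\nabla_xf$$

gives the first bound. The second follows from

$$\|\chi*\nabla_xG-\nabla_xG\|_1\le C\ell\,\|\nabla^2G\|_1\le C\ell\Lambda.$$

(ii) By fact 2, every test kernel satisfies

$$|\psi(i)|\le C(\ell+|i|)^{1-d},\qquad|\nabla\psi(i)|\le C\Lambda(\ell+|i|)^{-d}.$$

Since $d\ge2$, the first inequality gives $\|\psi\|_2^2\le C\Lambda\ell^{2-d}$.

By Poincaré's inequality, the mean absolute deviation of $u$ on a cube of side $r$ is at most $Cr^{1-d/2}\|\nabla u\|_2$. Compare cubes of doubling sides until the whole lattice is reached, where $|\langle u\rangle|\le L^{-d/2}\|u\|_2$. Again using $d\ge2$, the average of $|u|$ on any cube of side at least $\ell$ is at most $C\Lambda\ell^{1-d/2}\|u\|_H$. Summing the bound on $\nabla\psi$ over at most $C\Lambda$ dyadic shells completes (ii).

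(iii) Define the stream function

$$S_{xx'}=\nabla_{x'}G*K_x-\nabla_xG*K_{x'}.$$

It satisfies $\|S\|_\infty\le2\|K\|_-$. Because $\operatorname{div}K=0$,

$$K_x=\langle K_x\rangle+\sum_{x'}\nabla_{x'}^*S_{xx'}.$$

Summation by parts gives, for any edge field $A$,

$$\Big|\sum_eK_eA_e\Big|\le C\|K\|_-\Big(\frac{\|A\|_1}{L}+\|\operatorname{curl}A\|_1\Big), \tag{A2}$$

where $\operatorname{curl}A$ has components $\nabla_{x'}A_x-\nabla_xA_{x'}$.

Take $A=\tilde u\,\Xi$ for an edge field $\Xi$. On each elementary square,

$$|\operatorname{curl}A|\le|u|\,|\operatorname{curl}\Xi|+C\max|\nabla u|\,\max|\Xi|,$$

with $u$ evaluated at one corner and the maxima taken over the four edges. Equation (A2) becomes

$$\Big|\sum_eK_e\tilde u_e\Xi_e\Big|\le C\|K\|_-\Big(\|u\|_H\|\Xi\|_2+\sum|u|\,|\operatorname{curl}\Xi|\Big).$$

For $\Xi=\nabla\phi$ the curl vanishes, which gives the first inequality. For the second, let $\Xi$ have the single component $\Xi_x(j)=\psi(i-j)$, and apply (ii). ∎
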